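\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{a4wide}

\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\T}{\mathcal T}
\newcommand{\Q}{\mathcal Q}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bP}{\mathbf P}
\newcommand{\tO}{\tilde O}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A short derivation of the asymptotics of reduced rank regression with integrated regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauer (2012) obtained an almost sure convergence rate and the limit distribution of the reduced rank
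regression estimator when regressors and dependent variables may both have stationary and I(1) components.
We give a short proof of this theorem. A deterministic inequality shows that the estimator is a matrix
weighted average of two least squares estimators, up to a remainder that is negligible in all directions
at once. The theorem then follows from least squares theory, with no expansion of eigenvectors.
The argument needs slightly weaker assumptions and improves the almost sure rate from
$(\log T)^6/\sqrt T$ to $\sqrt{\log T/T}$.
\end{abstract}

\section{Introduction}
Consider the regression
\begin{equation}\label{eq:model}
y_t=b_rz_t^r+b_uz_t^u+u_t,\qquad t=1,\dots,T,
\end{equation}
with $y_t\in\mR^s$, $z_t^r\in\mR^{m_r}$ and $z_t^u\in\mR^{m_u}$. The matrix $b_u$ is free, while
$b_r=O\Gamma'$ has known rank $n$, the factors $O$ and $\Gamma$ having $n$ columns. Both groups of
regressors may contain stationary and integrated components.

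Least squares (OLS) estimation of \eqref{eq:model} is treated by \citet{PP88,PP89}. The reduced rank
regression (RRR) estimator of \citet{And51} makes use of the known rank. Its limit distribution is given by
\citet{RV98} and \citet{And99} for regressors without stochastic trends, and by \citet{Joh95} and
\citet{And02} for the error correction model. \citet{HD22} extend Anderson's analysis to a misspecified
rank. In these settings $b_rz_t^r$ contains no stochastic trend.

\citet[Theorem 3.2]{Bau12} allows $b_rz_t^r$ to contain any number $c_y\le n$ of stochastic trends, and we
know of no other proof for $c_y>0$. His proof works with the eigenvectors of the canonical correlation
problem. Their blocks converge at different speeds, and products of first order errors contribute to the
limit. He therefore introduces a second, decoupled eigenvalue problem and compares the two through block
expansions of second order. Consistency is handled by a separate argument.

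Two observations make these steps unnecessary. First, the estimator does not change if its weight, the
sample variance of the dependent variable, is replaced by the variance of the OLS residuals. The former
diverges when $c_y>0$, whereas the latter has a nonsingular limit. Second, with this weight the fitted values
of RRR are the truncated singular value decomposition (SVD) of a matrix $A+E$. Here the noise $E$ is
$O_P(1)$, and the signal $A$ has rank $n$ and nonzero singular values of order at least $\sqrt T$.
Truncation is linear in $E$ up to an error of order $\|E\|^2/\sigma_n(A)$. This bound does not involve the
larger singular values, so it is irrelevant that $c_y$ of them are of order $T$.

Neither observation is new in itself. The equivalence of the two weights is classical
\citep[Chapter 2]{RV98}. An error bound for the linearized truncated SVD that depends on $A$ only through
$\sigma_n(A)$ is due to \citet{VCR21}; the version needed here is proved in a few lines in
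Lemma~\ref{lem:svd}. Controlling the fitted values of RRR by the norm of the projected noise is the approach
of \citet{BSW11}. Reduced rank approximations under both standard and cointegration asymptotics are also
studied by \citet{AlS17}, with a view to rank tests. The present paper combines the two observations to obtain:
\begin{itemize}
\item a finite sample expansion of RRR in terms of two least squares estimators, valid for arbitrary regressors;
\item a proof of all parts of Bauer's theorem from this one expansion, with a sharper almost sure (a.s.) rate;
\item a closed form for the one block of the limit that was previously defined only implicitly.
\end{itemize}

Section~\ref{sec:algo} defines the estimators and Section~\ref{sec:res} states the results.
Section~\ref{sec:special} evaluates the limit in three examples, and Section~\ref{sec:concl} concludes.
The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:not} lists the main symbols.

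\section{Estimation Algorithms}\label{sec:algo}
Throughout, $\|\cdot\|$ is the spectral norm, $\sigma_j(A)$ is the $j$th largest singular value of $A$, and
$[A]_n$ is the SVD of $A$ truncated after $n$ terms. Square roots are symmetric. The columns of $A_\perp$
form a basis of the orthogonal complement of the column space of $A$. Blocks of dimension zero are to be
omitted, and any $0\le n\le\min(s,m_r)$ is allowed. For $\Psi>0$ and $A$ of full column rank define the projector
\[
\Q(\Psi,A)=\Psi A(A'\Psi A)^{-1}A',
\]
which depends on $A$ only through its column space.

Let $\la a_t,g_t\ra=T^{-1}\sum_{t=1}^Ta_tg_t'$, $z_t=[(z_t^r)',(z_t^u)']'$ and $b=[b_r,b_u]$. Write
$y_t^\pi$ and $z_t^\pi$ for the residuals of $y_t$ and $z_t^r$ after regression on $z_t^u$, and put
$S=\la z_t^\pi,z_t^\pi\ra$. Three estimators $\hat\beta=[\hat\beta_r,\hat\beta_u]$ of $b$ are used:
\begin{align}
\hat\beta_{OLS,r}&=\la y_t,z_t^\pi\ra S^{-1},\notag\\
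\hat\beta_{RRR,r}&=\Psi^{1/2}\bigl[\Psi^{-1/2}\hat\beta_{OLS,r}S^{1/2}\bigr]_nS^{-1/2},
\qquad \Psi=\la y_t^\pi,y_t^\pi\ra,\label{eq:rrr}\\
\hat\beta_{\Gamma,r}&=\hat\beta_{OLS,r}\Q(S,\Gamma).\notag
\end{align}
In each case $\hat\beta_u=\la y_t-\hat\beta_rz_t^r,z_t^u\ra\la z_t^u,z_t^u\ra^{-1}$. The RRR estimator
minimizes $\sum_t\|\Psi^{-1/2}(y_t-\beta z_t)\|^2$ subject to $\rank\beta_r\le n$. The estimator
$\hat\beta_\Gamma$ is least squares with $\Gamma$ known, that is, the regression of $y_t$ on $\Gamma'z_t^r$
and $z_t^u$. It is infeasible and serves only as a tool.

Let $\bZ,\bZ^\pi,\bU$ be the matrices with columns $z_t,z_t^\pi,u_t$, $t=1,\dots,T$. Let
$\bP,\bP_\pi,\bP_\Gamma$ be the $T\times T$ orthogonal projectors onto the nested row spaces of $\bZ$,
$\bZ^\pi$ and $\Gamma'\bZ^\pi$. The sample variance of the OLS residuals is
\begin{equation}\label{eq:omega}
\hat\Omega=\la u_t,u_t\ra-T^{-1}\bU\bP\bU'.
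\end{equation}
The common formula for $\hat\beta_u$ gives, for each of the estimators,
\begin{equation}\label{eq:fw}
\begin{aligned}
\hat\beta_u-\hat\beta_{OLS,u}&=-(\hat\beta_r-\hat\beta_{OLS,r})\la z_t^r,z_t^u\ra\la z_t^u,z_t^u\ra^{-1},\\
(\hat\beta-\hat\beta_{OLS})\bZ&=(\hat\beta_r-\hat\beta_{OLS,r})\bZ^\pi.
\end{aligned}
\end{equation}
Since $b_r\Q(S,\Gamma)=b_r$ and $\hat\beta_{OLS,r}-b_r=\la u_t,z_t^\pi\ra S^{-1}$, we also have
\begin{equation}\label{eq:oracle}
\hat\beta_{OLS,r}-\hat\beta_{\Gamma,r}=(\hat\beta_{OLS,r}-b_r)\bigl(I-\Q(S,\Gamma)\bigr),\qquad
(\hat\beta_{OLS}-\hat\beta_\Gamma)\bZ=\bU(\bP_\pi-\bP_\Gamma).
\end{equation}

\section{Results}\label{sec:res}
The first result involves no probability.

\begin{theorem}\label{thm:exp}
Let \eqref{eq:model} hold with $\bZ\bZ'>0$ and $\hat\Omega>0$. Put
\[
\kappa=\|\bU\bP\|,\qquad \mu=\lambda_{\min}(\bZ\bZ')^{1/2},\qquad \chi=\|\hat\Omega\|\,\|\hat\Omega^{-1}\|,
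\]
and suppose that $\sigma_n(b_r)\mu>2\sqrt\chi\,\kappa$, where $\sigma_0=\infty$. Then $\hat\beta_{RRR,r}$ is
uniquely defined and has rank $n$. Moreover
\begin{equation}\label{eq:bound}
\|(\hat\beta_{RRR}-b)\bZ\|\le(1+\sqrt\chi)\,\kappa
\end{equation}
and
\begin{equation}\label{eq:exp}
\hat\beta_{RRR}-\hat\beta_{OLS}=-\Q(\hat\Omega,O_\perp)(\hat\beta_{OLS}-\hat\beta_\Gamma)+\rho,\qquad
\|\rho\bZ\|\le\frac{6\chi\kappa^2}{\sigma_n(b_r)\,\mu}.
\end{equation}
\end{theorem}

The asymptotic statements rest on the following conditions.

\medskip\noindent
{\bf Assumption P:} The errors are $u_t=\Lambda\ve_t$, where $\Lambda$ has full row rank and
$(\ve_t)_{t\in\mathbb Z}$ is iid with mean zero, variance $\Sigma>0$ and a finite moment of some order above
two. There are orthogonal matrices $H_r=[H_{r,\parallel},H_{r,\perp}]$ and
$H_u=[H_{u,\parallel},H_{u,\perp}]$, whose first blocks have $c_r$ and $c_u$ columns, such that
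\[
x_t=\begin{bmatrix}H_{r,\parallel}'z_t^r\\H_{u,\parallel}'z_t^u\end{bmatrix}
\quad\text{and}\quad
\xi_t=\begin{bmatrix}H_{r,\perp}'z_t^r\\H_{u,\perp}'z_t^u\end{bmatrix}
\quad\text{satisfy}\quad
\begin{bmatrix}\Delta x_t\\\xi_t\end{bmatrix}=\sum_{j\ge1}C_j\ve_{t-j},
\]
where $\Delta x_t=x_t-x_{t-1}$ and $\sum_jj\|C_j\|<\infty$. With
$\sum_jC_j\zeta^j=[c_x(\zeta)',c_\xi(\zeta)']'$, the matrix $c_x(1)$ has full row rank. Finally
$\mE\xi_t\xi_t'>0$ and $x_0=0$. $\Box$
\medskip

This is implied by Assumption P of \citet{Bau12}. That assumption additionally asks for fourth moments, for
$\sum_jj^a\|C_j\|<\infty$ with $a>3/2$ (and $a>3$ for demeaned or detrended data), and for full row rank of
the whole matrix $\sum_jC_j$.

The limit is expressed in Bauer's coordinates. Let $c_y=\rank(b_rH_{r,\parallel})$. Take any nonsingular
$\T_y,\T_{z,r},\T_{z,u}$ such that
\begin{equation}\label{eq:coord}
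\T_yb_r\T_{z,r}^{-1}=\begin{bmatrix}I_{c_y}&0&0\\0&0&\tilde b_{2,3}\end{bmatrix},\qquad
\T_{z,r}z_t^r=\begin{bmatrix}\tilde z_{t,1}\\\tilde z_{t,2}\\\tilde z_{t,3}\end{bmatrix},\qquad
\T_{z,u}z_t^u=\begin{bmatrix}\tilde z_{t,1}^u\\\tilde z_{t,2}^u\end{bmatrix},
\end{equation}
with $\tilde z_{t,3}\in\mR^{m_r-c_r}$ and $\tilde z_{t,2}^u\in\mR^{m_u-c_u}$ stationary. To see that they
exist, choose nonsingular $\T_y,\T_0$ with $\T_yb_rH_{r,\parallel}\T_0^{-1}=\diag(I_{c_y},0)$ and write
$\T_yb_rH_{r,\perp}=[\tilde b_{1,3}',\tilde b_{2,3}']'$. Then put $\T_{z,u}=H_u'$,
$\tilde z_{t,3}=H_{r,\perp}'z_t^r$ and
$[\tilde z_{t,1}',\tilde z_{t,2}']'=\T_0H_{r,\parallel}'z_t^r+[\tilde b_{1,3}',0]'\tilde z_{t,3}$.

No nonzero linear combination of $x_t$ has bounded variance. Hence, for every choice in \eqref{eq:coord},
$\tilde\xi_t=[\tilde z_{t,3}',(\tilde z_{t,2}^u)']'$ is a nonsingular transform of $\xi_t$, and
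$\tilde x_t=[\tilde z_{t,1}',\tilde z_{t,2}',(\tilde z_{t,1}^u)']'$ is a nonsingular transform of $x_t$ plus a
linear function of $\xi_t$. So $(\tilde x_t,\tilde\xi_t)$ has the properties assumed of $(x_t,\xi_t)$, with
transfer functions $\tilde c_x,\tilde c_\xi$, except that $\tilde x_0$ is a linear function of $\xi_0$.

Partition $\tilde\ve_t=\T_yu_t$ and its variance $\Omega=(\Omega_{ij})$ after $c_y$ coordinates. Let
$\tilde y_{t,2}=\tilde b_{2,3}\tilde z_{t,3}+\tilde\ve_{t,2}$, and factor
$\tilde b_{2,3}=\tO_2\Gamma_{3,2}'$ with factors of full column rank $n-c_y$. The constants in the limit are
\begin{align*}
\Phi&=\mE\tilde z_{t,3}(\tilde z_{t,2}^u)'\bigl(\mE\tilde z_{t,2}^u(\tilde z_{t,2}^u)'\bigr)^{-1},&
\Sigma_3&=\mE\tilde z_{t,3}^\Pi(\tilde z_{t,3}^\Pi)',\quad \tilde z_{t,3}^\Pi=\tilde z_{t,3}-\Phi\tilde z_{t,2}^u,\\
\Sigma_y&=\Omega_{22}+\tilde b_{2,3}\Sigma_3\tilde b_{2,3}',&
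\Xi&=-\Omega_{12}\Sigma_y^{-1},\\
\tO_2^\dagger&=(\tO_2'\Sigma_y^{-1}\tO_2)^{-1}\tO_2'\Sigma_y^{-1},&
P&=I-\Q(\Sigma_3,\Gamma_{3,2}).
\end{align*}
Thus $\Sigma_y$ is the variance of $\tilde y_{t,2}$ corrected for $\tilde z_{t,2}^u$, which Bauer writes as
$\mE\tilde y_{t,2}^\Pi\tilde y_{t,2}'$.

Let $W$ be a Brownian motion on $[0,1]$ with variance $\Sigma$, and split
$\tilde c_x(1)W=[W_z',W_u']'$ after $c_r$ coordinates. Put
\[
N_r=\int W_zW_u'\Bigl(\int W_uW_u'\Bigr)^{-1},\qquad W_z^\Pi=W_z-N_rW_u,\qquad Y=\int W_z^\Pi(W_z^\Pi)',
\]
and partition $W_z^\Pi$ and $Y=(Y_{ij})$ after $c_y$ coordinates. With $f(V_1,V_2)=\int dV_1V_2'(\int V_2V_2')^{-1}$ let
\[
M_r=f(\T_y\Lambda W,W_z^\Pi),\qquad
M_{r,2}=f\bigl([0,I]\T_y\Lambda W,\;W_{z,2}^\Pi-Y_{21}Y_{11}^{-1}W_{z,1}^\Pi\bigr).
\]
Finally $Z_r=[Z_{r,1}',Z_{r,2}']'$ is the limit of $\sqrt T\la\tilde\ve_t,\tilde z_{t,3}^\Pi\ra\Sigma_3^{-1}$.
It is independent of $W$, and $\vect Z_r\sim\mathcal N(0,\Sigma_3^{-1}\otimes\Omega)$. For $i=r,u$ define
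\[
D_{z,i}=\diag(T^{-1}I_{c_i},T^{-1/2}I_{m_i-c_i}),\qquad
\delta_i=\T_y(\hat\beta_{RRR,i}-\hat\beta_{OLS,i})\T_{z,i}^{-1}D_{z,i}^{-1}.
\]

\begin{theorem}[cf.\ Bauer, 2012, Theorem 3.2]\label{thm:main}
Let Assumption P hold.

(I) Almost surely $\hat\beta_{RRR}-b=O(\sqrt{\log T/T})$. Jointly with the scaled OLS error, whose first
block satisfies $\T_y(\hat\beta_{OLS,r}-b_r)\T_{z,r}^{-1}D_{z,r}^{-1}\dto[M_r,Z_r]$,
\begin{equation}\label{eq:limit}
\delta_r\dto-\begin{bmatrix}-\Xi\\I\end{bmatrix}(I-\tO_2\tO_2^\dagger)
\Bigl[\,M_{r,2}[-Y_{21}Y_{11}^{-1},\;I],\quad Z_{r,2}P\,\Bigr].
\end{equation}
Further $\delta_u=-\delta_rN_T$, where $N_T\dto\diag(N_r,\Phi)$ jointly with the above.

(II) If the data are demeaned or detrended before estimation, then $\hat\beta_{RRR}-b=O_P(T^{-1/2})$, and the
distributional statements in (I) hold with demeaned or detrended Brownian motions.
\end{theorem}

Two misprints have to be kept in mind when comparing this with the statement in \citet{Bau12}. First, the
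upper right block of \eqref{eq:limit} is $-R$ with
\[
R=-\Xi(I-\tO_2\tO_2^\dagger)Z_{r,2}P.
\]
In place of $R$ the printed theorem has a matrix $\tilde R$, defined as a limit in Lemma A.9 of that paper.
The proof given there, however, arrives at $Z_{r,1}P-\tilde R$. Appendix~\ref{app:R} checks that
$Z_{r,1}P-\tilde R=R$, so that the two proofs agree, and that $\tilde R$ itself cannot be meant. Second, the
printed formula for $\delta_u$ has $D_{z,u}$ on the right where the dimensions require $D_{z,r}$. It also
places the limit $N_r$ in a relation between sample quantities, which the joint convergence of $N_T$ makes precise.

The proof also shows that $\rho=O(\log T/T)$ a.s. Consequently any slower a.s.\ rate shared by the two least
squares estimators in \eqref{eq:exp} carries over to RRR. For a.s.\ rates of least squares see \citet{Bau09}.

\section{Special Cases}\label{sec:special}
If all regressors are stationary, no change of coordinates is needed, and Theorem~\ref{thm:main} gives
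\[
\sqrt T(\hat\beta_{RRR,r}-b_r)\dto Z_r-(I-\tO_2\tO_2^\dagger)Z_rP.
\]
Repeated canonical correlations need no separate treatment.

In the error correction model $c_y=0$ and $\Gamma_{3,2}$ is square, so that $P=0$. The scaled error of
$\hat\beta_{RRR,r}$ converges to $[\tO_2\tO_2^\dagger M_r,\,Z_r]$. The rank restriction thus affects only the
coefficients of the integrated regressors, as in \citet{And02}.

At the other extreme $c_y=n$. Then $\tO_2$ is empty, $\Sigma_y=\Omega_{22}$ and $P=I$, so that
\[
\delta_r\dto-\begin{bmatrix}\Omega_{12}\Omega_{22}^{-1}\\I\end{bmatrix}
\Bigl[\,M_{r,2}[-Y_{21}Y_{11}^{-1},\;I],\quad Z_{r,2}\,\Bigr].
\]
Asymptotically RRR drops $\tilde z_{t,2}$ and $\tilde z_{t,3}$ from the second group of equations and makes
the corresponding generalized least squares correction in the first.

\section{Conclusions}\label{sec:concl}
Up to a small remainder, RRR is a matrix weighted average of unrestricted least squares and least squares
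with known $\Gamma$. The orders of integration matter only for the behaviour of these two estimators. Since
Theorem~\ref{thm:exp} is deterministic, it is available for any other class of regressors for which $\kappa$
and $\mu$ can be controlled. The fully modified estimator, which is the subject of a separate theorem in
\citet{Bau12}, uses a different weight and has not been considered here.

\appendix
\section{Proofs}\label{app:proofs}
Besides the ergodic theorem and Weyl's inequality $|\sigma_j(A+E)-\sigma_j(A)|\le\|E\|$, three standard facts
about martingales are used. None of them involves a rank restriction.
\begin{itemize}
\item[(F1)] \citep[Lemma 1]{LW82} Let $e_t$ be scalar martingale differences with respect to
$(\mathcal F_t)$, with $\sup_t\mE(|e_t|^\alpha\mid\mathcal F_{t-1})<\infty$ a.s.\ for some $\alpha>2$. Let
$z_t$ be $\mathcal F_{t-1}$-measurable with $\lambda_{\min}(\bZ\bZ')\to\infty$ a.s. Then
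$\|[e_1,\dots,e_T]\bP\|^2=O(\log\lambda_{\max}(\bZ\bZ'))$ a.s.
\item[(F2)] \citep[a special case of][Theorem 7.1.4]{EK86} If $m_t$ is a stationary, ergodic, square
integrable vector martingale difference sequence, then $T^{-1/2}\sum_{t=1}^{\lfloor T\omega\rfloor}m_t$,
$\omega\in[0,1]$, converges weakly to a Brownian motion with variance $\mE m_tm_t'$.
\item[(F3)] \citep[a special case of][Theorem 2.2]{KP91} Let the adapted c\`adl\`ag processes $(X_T,M_T)$ on
$[0,1]$ converge weakly to a continuous limit $(X,M)$. If the $M_T$ are martingales with
$\sup_T\mE\|M_T(1)\|^2<\infty$, then $\int dM_T(\omega)X_T(\omega-)'\dto\int dM\,X'$ jointly with $(X_T,M_T)$.
\end{itemize}
Below $\mathcal F_t=\sigma(\ve_j:j\le t)$. Under Assumption P, $z_t$ is $\mathcal F_{t-1}$-measurable for $t\ge1$.

\subsection{Preliminary lemmas}
The first lemma is all the perturbation theory that is needed.

\begin{lemma}\label{lem:svd}
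Let $A$ have rank $n\ge1$, let $\sigma=\sigma_n(A)$, and let $X=A+E$ with $e=\|E\|<\sigma/2$. Let $P_1,P_2$ be
the orthogonal projectors onto $\ker A'$ and $\ker A$. Then $\sigma_n(X)>\sigma_{n+1}(X)$, and $V=X-[X]_n$ satisfies
\[
\|V\|\le e,\qquad \|V-P_1EP_2\|\le6e^2/\sigma.
\]
\end{lemma}

\begin{proof}
Weyl's inequality gives $\|V\|=\sigma_{n+1}(X)\le e<\sigma/2<\sigma_n(X)$. Put $B=[X]_n$ and let $^+$ denote
the Moore--Penrose inverse. The SVD of $X$ shows that $B'V=0$, $VB'=0$, $B=XB^+X$ and $\|B^+\|\le2/\sigma$.
Since $P_1EP_2=P_1(B+V)P_2$,
\[
V-P_1EP_2=(I-P_1)V+P_1V(I-P_2)-P_1BP_2.
\]
Using $A=B+V-E$, $P_1A=0$ and $AP_2=0$, we find
\begin{align*}
(I-P_1)V&=(A^+)'A'V=(A^+)'(V-E)'V,\\
V(I-P_2)&=VA'(A^+)'=V(V-E)'(A^+)',\\
P_1BP_2&=P_1EB^+EP_2.
\end{align*}
As $\|A^+\|=1/\sigma$, each of these matrices has norm at most $2e^2/\sigma$.
\end{proof}

The other two lemmas are standard least squares theory, with proofs included for completeness.

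\begin{lemma}\label{lem:as}
Under Assumption P, $\liminf\mu^2/T>0$ and $\kappa^2=O(\log T)$ a.s.
\end{lemma}

\begin{proof}
The process $\Delta z_t$ is stationary and ergodic, and its variance is nonsingular. Indeed,
$a'\Delta x_t+g'\Delta\xi_t=0$ implies $a'c_x(\zeta)+(1-\zeta)g'c_\xi(\zeta)=0$ for $|\zeta|\le1$. Setting
$\zeta=1$ gives $a=0$. Then $g'\xi_t=0$, and so $g=0$. The first claim now follows from
$4\bZ\bZ'\ge\sum_{t=2}^T\Delta z_t\Delta z_t'$ and the ergodic theorem. Also
$\max_{t\le T}\|z_t\|\le\|z_0\|+\sum_{t=1}^T\|\Delta z_t\|=O(T)$, so that
$\lambda_{\max}(\bZ\bZ')=O(T^3)$ a.s. The second claim follows from (F1), applied to each row of $\bU$.
\end{proof}

To cover both parts of Theorem~\ref{thm:main}, let $d(\omega)$ be empty, equal to $1$, or equal to
$[1,\omega]'$. Put $d_t=\sqrt T\,d(t/T)$, $x_t^*=[\tilde x_t',d_t']'$ and $W_*=[W_z',W_u',d']'$.

\begin{lemma}\label{lem:weak}
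Under Assumption P, jointly,
\[
T^{-1}\la x_t^*,x_t^*\ra\dto\int W_*W_*',\qquad
\la\ve_t,x_t^*\ra\dto\int dW\,W_*',\qquad
\sqrt T\vect\la\ve_t,\tilde\xi_t\ra\dto\mathcal N(0,\mE\tilde\xi_t\tilde\xi_t'\otimes\Sigma).
\]
The first limit is a.s.\ nonsingular and the last is independent of $W$. Moreover
$\la\tilde\xi_t,\tilde\xi_t\ra\to\mE\tilde\xi_t\tilde\xi_t'$ a.s.\ and $\la\tilde\xi_t,x_t^*\ra=O_P(1)$.
\end{lemma}

\begin{proof}
Apply (F2) to $m_t=[\ve_t',\vect(\ve_t\tilde\xi_t')']'$ and call the partial sum process $M_T$. The two blocks
of $m_t$ are uncorrelated because $\mE\tilde\xi_t=0$, which gives the third limit and its independence of $W$.
The summability condition yields the Beveridge--Nelson decompositions \citep{PS92}
\[
\Delta\tilde x_t=\tilde c_x(1)\ve_t+\Delta\theta_t,\qquad \tilde\xi_t=\tilde c_\xi(1)\ve_t+\Delta\eta_t,
\]
with $\theta_t,\eta_t$ stationary and square integrable. In particular
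$\max_{0\le t\le T+1}\|\theta_t\|=o_P(\sqrt T)$. So $X_T(\omega)=T^{-1/2}x^*_{\lfloor T\omega\rfloor+1}$,
which is adapted to $\mathcal F_{\lfloor T\omega\rfloor}$, converges to $W_*$ jointly with $M_T$. The
continuous mapping theorem gives the first limit and (F3) the second.

If $a'W_*\equiv0$, its quadratic variation vanishes. Since $\tilde c_x(1)\Sigma\tilde c_x(1)'>0$, the vector
$a$ then loads only on $d$, and hence $a=0$. This proves nonsingularity. The ergodic theorem applies to
$\la\tilde\xi_t,\tilde\xi_t\ra$. Finally, summation by parts gives
\[
\la\tilde\xi_t,x_t^*\ra=\tilde c_\xi(1)\la\ve_t,x_t^*\ra
+T^{-1}\bigl(\eta_T(x_T^*)'-\eta_0(x_0^*)'\bigr)-\la\eta_{t-1},\Delta x_t^*\ra.
\]
The first two terms are $O_P(1)$ by what has been shown, and the norm of the last has bounded expectation by
the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
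If $n=0$, then $\hat\beta_{RRR}=\hat\beta_\Gamma$ and $\Q(\hat\Omega,O_\perp)=I$. So $\rho=0$, and
\eqref{eq:bound} follows from \eqref{eq:oracle} and $(\hat\beta_{OLS}-b)\bZ=\bU\bP$. For $n\ge1$ put
\[
X=\hat\Omega^{-1/2}\hat\beta_{OLS,r}\bZ^\pi=A+E,\qquad
A=\hat\Omega^{-1/2}b_r\bZ^\pi,\qquad E=\hat\Omega^{-1/2}\bU\bP_\pi.
\]
For every $a$ there is a $g$ with $a'\bZ^\pi=[a',g']\bZ$, so $\|a'\bZ^\pi\|\ge\mu\|a\|$. Hence $A$ has rank $n$ and
\begin{equation}\label{eq:sn}
\sigma_n(A)\ge\|\hat\Omega\|^{-1/2}\sigma_n(b_r)\mu,\qquad \|E\|\le\|\hat\Omega^{-1}\|^{1/2}\kappa.
\end{equation}
By hypothesis $\|E\|<\sigma_n(A)/2$, so Lemma~\ref{lem:svd} applies.

Next we change the weight. Truncating a matrix $G$ means premultiplying it by the spectral projector of $GG'$
for its $n$ largest eigenvalues. Thus, for any weight $\Psi>0$, formula \eqref{eq:rrr} premultiplies
$\hat\beta_{OLS,r}$ by the corresponding spectral projector of
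\[
K_\Psi=\hat\beta_{OLS,r}S\hat\beta_{OLS,r}'\Psi^{-1}.
\]
The matrix $K=K_{\hat\Omega}$ equals $T^{-1}\hat\Omega^{1/2}XX'\hat\Omega^{-1/2}$, so by the lemma its $n$
largest eigenvalues are separated from the others. The weight actually used in \eqref{eq:rrr} is
\[
\Psi=\hat\Omega+\hat\beta_{OLS,r}S\hat\beta_{OLS,r}'=(I+K)\hat\Omega,
\]
for which $K_\Psi=K(I+K)^{-1}$. As $\lambda\mapsto\lambda/(1+\lambda)$ is strictly increasing on $[0,\infty)$,
the two projectors coincide. Therefore $\hat\beta_{RRR,r}$ is unique, has rank $n$, and satisfies
$\hat\beta_{RRR,r}\bZ^\pi=\hat\Omega^{1/2}[X]_n$. By \eqref{eq:fw},
\[
(\hat\beta_{OLS}-\hat\beta_{RRR})\bZ=\hat\Omega^{1/2}V,\qquad V=X-[X]_n.
\]
Together with $\|V\|\le\|E\|$ and $(\hat\beta_{OLS}-b)\bZ=\bU\bP$, this proves \eqref{eq:bound}.

The columns of $\hat\Omega^{1/2}O_\perp$ span $\ker A'$, so
$\hat\Omega^{1/2}P_1\hat\Omega^{-1/2}=\Q(\hat\Omega,O_\perp)$. The row space of $A$ is that of
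$\Gamma'\bZ^\pi$, so $P_2=I-\bP_\Gamma$. By \eqref{eq:oracle},
\[
\hat\Omega^{1/2}P_1EP_2=\Q(\hat\Omega,O_\perp)\bU(\bP_\pi-\bP_\Gamma)
=\Q(\hat\Omega,O_\perp)(\hat\beta_{OLS}-\hat\beta_\Gamma)\bZ.
\]
Hence $\rho\bZ=-\hat\Omega^{1/2}(V-P_1EP_2)$, and \eqref{eq:exp} follows from Lemma~\ref{lem:svd} and
\eqref{eq:sn}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Consistency}
By \eqref{eq:omega} and Lemma~\ref{lem:as}, almost surely $\hat\Omega\to\Lambda\Sigma\Lambda'>0$ and
$\kappa/\mu=O(\sqrt{\log T/T})$. So Theorem~\ref{thm:exp} applies for all large $T$. Since
$\|B\|\le\|B\bZ\|/\mu$ for every $B$, it gives
\[
\hat\beta_{RRR}-b=O(\kappa/\mu)=O(\sqrt{\log T/T}),\qquad \rho=O(\kappa^2/\mu^2)=O(\log T/T)\quad\text{a.s.}
\]

\subsubsection{Asymptotic distribution}\label{app:dist}
Replace $y_t,z_t^r,z_t^u$ by $\T_yy_t,\T_{z,r}z_t^r,\T_{z,u}z_t^u$. This turns $\hat\beta_i$ into
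$\T_y\hat\beta_i\T_{z,i}^{-1}$, $i=r,u$, both for OLS and for RRR, whose criterion is invariant. We may
therefore work in the coordinates \eqref{eq:coord}, where $u_t=\tilde\ve_t$ and
\[
\Gamma=\diag(\Gamma_1,\Gamma_{3,2}),\qquad
\Gamma_1=\begin{bmatrix}I_{c_y}\\0\end{bmatrix}\in\mR^{c_r\times c_y},\qquad
O_\perp=\begin{bmatrix}0\\\tO_{2,\perp}\end{bmatrix}.
\]
Let $D_z=\diag(D_{z,r},D_{z,u})$. By Lemma~\ref{lem:weak}, $G_T=D_z\bZ\bZ'D_z$ and $F_T=\bU\bZ'D_z$ converge
jointly in distribution. The limit of $G_T$ is a.s.\ nonsingular, and its entries linking integrated and
stationary coordinates are zero. The scaled OLS error is $F_TG_T^{-1}$. Partition $G_T$ according to
$(z_t^r,z_t^u)$ and let $S_T=TD_{z,r}SD_{z,r}$, which is the Schur complement of $G_{T,uu}$. The continuous
mapping theorem gives, jointly,
\begin{equation}\label{eq:ols}
\begin{gathered}
(\hat\beta_{OLS,r}-b_r)D_{z,r}^{-1}\dto[M_r,Z_r],\qquad S_T\dto\diag(Y,\Sigma_3),\\
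N_T:=G_{T,ru}G_{T,uu}^{-1}\dto\diag(N_r,\Phi).
\end{gathered}
\end{equation}
The first equation in \eqref{eq:fw} reads $\delta_u=-\delta_rN_T$. It remains to prove \eqref{eq:limit}, which
we do by taking limits of the three ingredients of \eqref{eq:exp}.

\emph{The remainder.} We have $\kappa^2=\|F_TG_T^{-1}F_T'\|=O_P(1)$ and $\mu^2\ge T\lambda_{\min}(G_T)$. Hence
$\mu^{-1}=O_P(T^{-1/2})$ and $\hat\Omega\pto\Omega$. So Theorem~\ref{thm:exp} applies with probability tending
to one, and
\begin{equation}\label{eq:op}
\hat\beta_{RRR}-b=O_P(T^{-1/2}),\qquad
\|\rho D_z^{-1}\|\le\|\rho\bZ\|\,\lambda_{\min}(G_T)^{-1/2}=O_P(T^{-1/2}).
\end{equation}

\emph{The difference of the least squares estimators.} The matrices $D_{z,r}^{-1}\Gamma$ and $\Gamma$ have the
same column space. Therefore $D_{z,r}\Q(S,\Gamma)D_{z,r}^{-1}=\Q(S_T,D_{z,r}^{-1}\Gamma)=\Q(S_T,\Gamma)$.
By \eqref{eq:ols},
\[
I-\Q(S_T,\Gamma)\dto\diag\bigl(I-\Q(Y,\Gamma_1),\,P\bigr),\qquad
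I-\Q(Y,\Gamma_1)=\begin{bmatrix}0\\I\end{bmatrix}[-Y_{21}Y_{11}^{-1},\;I].
\]
Partitioned inversion of $Y$ shows that
$M_r[0,I]'=f(\T_y\Lambda W,\,W_{z,2}^\Pi-Y_{21}Y_{11}^{-1}W_{z,1}^\Pi)=:M_*$. The second block row of $M_*$ is
$M_{r,2}$. From \eqref{eq:oracle} we get, jointly with \eqref{eq:ols},
\begin{equation}\label{eq:right}
(\hat\beta_{OLS,r}-\hat\beta_{\Gamma,r})D_{z,r}^{-1}\dto
\Bigl[\,M_*[-Y_{21}Y_{11}^{-1},\;I],\quad Z_rP\,\Bigr].
\end{equation}

\emph{The projector.} Since $\tilde b_{2,3}'\tO_{2,\perp}=0$, we have
$\Omega_{22}\tO_{2,\perp}=\Sigma_y\tO_{2,\perp}$. Also $\Omega_{12}=-\Xi\Sigma_y$. Thus
$\Omega O_\perp=[-\Xi',I]'\Sigma_y\tO_{2,\perp}$, and
\begin{equation}\label{eq:left}
\Q(\hat\Omega,O_\perp)\pto\Q(\Omega,O_\perp)
=\begin{bmatrix}-\Xi\\I\end{bmatrix}\Q(\Sigma_y,\tO_{2,\perp})\,[0,I].
\end{equation}
Here $\Q(\Sigma_y,\tO_{2,\perp})=I-\tO_2\tO_2^\dagger$, because both sides annihilate $\tO_2$ and fix
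$\Sigma_y\tO_{2,\perp}$, and these columns together form a basis. Inserting \eqref{eq:op}, \eqref{eq:right}
and \eqref{eq:left} into \eqref{eq:exp} gives \eqref{eq:limit}. This proves (I).

\subsubsection{Demeaned and detrended data}
By the Frisch--Waugh theorem, demeaning or detrending yields the same $y_t^\pi$ and $z_t^\pi$, and the same
estimates of $b_r$ and $b_u$, as adding $d_t$ to the unrestricted regressors. Count $d_t$ among the integrated
coordinates $\tilde z_{t,1}^u$. The only facts about sample moments of the regressors used in
Section~\ref{app:dist} are those of Lemma~\ref{lem:weak}, which includes $d_t$. So that section, including the
rate in \eqref{eq:op}, applies with $[W_u',d']'$ in place of $W_u$.

Let a bar denote the residual of the $L^2[0,1]$ projection on $d$. By the Frisch--Waugh theorem in $L^2[0,1]$,
the columns of $N_r$ belonging to $W_u$ become $\int\bar W_z\bar W_u'(\int\bar W_u\bar W_u')^{-1}$, and
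$W_z^\Pi$ becomes the residual of $\bar W_z$ on $\bar W_u$. The integrands in $f$ now integrate to zero and
$W-\bar W$ is affine, so $dW$ may equally be written $d\bar W$. This proves (II). \qed

\subsection{The matrix $\tilde R$}\label{app:R}
This subsection serves only to compare the two statements of the theorem. Let $\hat B_{OLS}$ and
$\hat B_{RRR}$ be the estimators of $\tilde b_{2,3}$ in the regression of $\tilde y_{t,2}$ on $\tilde z_{t,3}$
and $z_t^u$, the rank being $n-c_y$. Let $\bar\Gamma$ be a right factor of $\hat B_{RRR}$, let
$\tilde z_{t,3}^\pi$ be the residual of $\tilde z_{t,3}$ on $z_t^u$, and put
$S_3=\la\tilde z_{t,3}^\pi,\tilde z_{t,3}^\pi\ra$ and $\bar P=I-\Q(S_3,\bar\Gamma)$. Lemma A.9 of
\citet{Bau12} defines $\tilde R$ as the limit of
\[
\sqrt T\bigl(\la\tilde\ve_{t,1},\tilde z_{t,3}^\pi\ra P'
+\Xi\la\tilde y_{t,2},\tilde z_{t,3}^\pi\ra\bar P'\bigr)\Sigma_3^{-1}.
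\]
(The centring term displayed there is zero, since $P\Sigma_3\Gamma_{3,2}=0$.) As
$P'\Sigma_3^{-1}=\Sigma_3^{-1}P$, the first summand tends to $Z_{r,1}P$. For the second,
$\hat B_{RRR}=\hat B_{OLS}\Q(S_3,\bar\Gamma)$ and $S_3\bar P'=\bar PS_3$ give
\[
\la\tilde y_{t,2},\tilde z_{t,3}^\pi\ra\bar P'=(\hat B_{OLS}-\hat B_{RRR})S_3.
\]
Section~\ref{app:dist}, applied to this smaller regression, shows that
$\sqrt T(\hat B_{OLS}-\hat B_{RRR})\dto(I-\tO_2\tO_2^\dagger)Z_{r,2}P$ jointly with the first summand. Hence
$\tilde R=Z_{r,1}P-R$. If $\Omega_{12}=0$, $c_y>0$ and $P\ne0$, then $R=0$ while $\tilde R=Z_{r,1}P$ is a.s.\
nonzero. So $\tilde R$ cannot take the place of $R$ in \eqref{eq:limit}.

\section{Collection of notation}\label{app:not}
\begin{tabular}{ll}
$y_t^\pi,\ z_t^\pi,\ S$ & residuals of $y_t$ and $z_t^r$ on $z_t^u$; $S=\la z_t^\pi,z_t^\pi\ra$\\
$x_t,\ \xi_t$ & integrated and stationary coordinates of the regressors\\
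$\bZ,\ \bZ^\pi,\ \bU$ & data matrices with columns $z_t$, $z_t^\pi$, $u_t$\\
$\bP,\ \bP_\pi,\ \bP_\Gamma$ & projectors onto the row spaces of $\bZ$, $\bZ^\pi$, $\Gamma'\bZ^\pi$\\
$\Q(\Psi,A)$ & $\Psi A(A'\Psi A)^{-1}A'$\\
$\hat\beta_\Gamma$ & least squares estimator with $\Gamma$ known\\
$\hat\Omega,\ \Omega$ & OLS residual variance; variance of $\T_yu_t$\\
$\kappa,\ \mu,\ \chi$ & $\|\bU\bP\|$; smallest singular value of $\bZ$; condition number of $\hat\Omega$\\
$\delta_r,\ \delta_u$ & scaled differences between RRR and OLS\\
$G_T,\ F_T$ & $D_z\bZ\bZ'D_z$ and $\bU\bZ'D_z$ in the coordinates \eqref{eq:coord}
\end{tabular}

\end{document}
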